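# The Price of Correcting the Lambda-Return in Least-Squares Temporal Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncorrected LSTD(λ) omits the bootstrap term with which Boyan's LSTD(λ) corrects a truncated return. For a stateless process, Osogami (2020) showed that the correction multiplies the variance after $T$ steps by $1+\frac{2\gamma}{(1-\gamma)T}+o(1/T)$, and hypothesized that a similar tradeoff holds more generally. We study how far this result extends, for the unregularized prediction at the current state.

Suppose that $k$ features evolve deterministically under a linear map whose eigenvalues lie on the unit circle. For fixed $\gamma$, $k=o(T)$, and any $\lambda$, the supremum of the logarithm of the variance ratio is $\big(\frac{2\gamma}{1-\gamma}+o(1)\big)k^2/T$, and its infimum is $-\big(\frac{2\gamma}{1+\gamma}+o(1)\big)k^2/T$. Omitting the correction can thus reduce the variance exponentially. It can also increase the variance exponentially, which refutes the hypothesis. With polynomial features and Gaussian noise, we show that every estimator with small bias pays an exponential price in variance. For a fixed finite ergodic chain, with variance conditioned on the states, we give sharp long-run bounds, in which $k^2$ becomes $k$.

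## 1 Introduction

A value function is an expected sum over an infinite future, but it must be learned from a trajectory that stops at the current step. Every learning method therefore has to do something about the rewards that have not yet arrived.

There are two choices for least-squares temporal difference learning, LSTD(λ). The method of Boyan (2002) replaces the missing rewards with its own estimate of the value of the current state. Uncorrected LSTD(λ) (Osogami 2020) leaves them out. Proposition 1 of Osogami (2020) compares the two when there is a single state. The first is unbiased, the second is biased, and

$$\frac{\mathrm{Var}[\text{Boyan's}]}{\mathrm{Var}[\text{Uncorrected}]}=1+\frac{2\gamma}{(1-\gamma)T}+o\Big(\frac1T\Big).\tag{1}$$

That paper hypothesizes that the tradeoff persists in more general settings and leaves the proof open.

We ask how large the ratio can be with $k$ features, and whether it must exceed one. Without an assumption on the features, it can take any positive value at a given step (Section 3.6). We therefore study features that evolve deterministically under a linear map with eigenvalues on the unit circle. This class contains the stateless process and the tabular and Fourier features of a cycle. Boyan's LSTD(λ) is unbiased throughout the class when the mean reward is linear in the features.

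Our main contribution is the range of the ratio over this class (Theorem 2). For fixed $\gamma$ and $k=o(T)$, its two extremes are

$$\exp\Big(-(1+o(1))\frac{2\gamma k^2}{(1+\gamma)T}\Big)\quad\text{and}\quad\exp\Big((1+o(1))\frac{2\gamma k^2}{(1-\gamma)T}\Big).$$

Equation (1) is the upper extreme at $k=1$. Polynomial features attain the upper exponent, and polynomial features with alternating signs attain the lower one. For both, we compute the ratio exactly for every $\lambda$ and every $T>k$ (Theorem 1).

We have two secondary contributions. With polynomial features and Gaussian noise, no other estimator can have small bias while avoiding an exponential variance (Theorem 3). For a fixed finite ergodic chain, the long-run effect on the variance given the states is at most $k$ times that in (1), and this factor is sharp (Theorem 4).

### 1.1 Related work

To our knowledge, (1) is the only previous theoretical comparison of the two variances. At $\lambda=0$, Uncorrected LSTD is the pathwise LSTD of Lazaric, Ghavamzadeh, and Munos (2012), and part (i) of our Theorem 3 is a simple bound in the style of theirs. Grünewälder and Obermayer (2011) show that LSTD can be biased when transitions are random.

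Exponential lower bounds are known for offline policy evaluation with features that are not closed under transitions (Wang, Foster, and Kakade 2021; Chen, Scherrer, and Bartlett 2021). Amortila, Jiang, and Xie (2020) hide a value function by letting it grow by $1/\gamma$ along a transition. Theorem 3 uses an approximate form of that idea with closed features.

Our tools come from approximation theory. The duality between exponential sums and polynomials with prescribed zeros goes back to Turán and Halász. Kós (2008) proves $|f(0)|\le2k\|f\|_{L^2[0,1]}$ for sums of $k$ harmonics. Erdélyi (2017) reports Denisov's improvement to $\pi k/2$ and suggests that $k$ is the right factor. Zhang (2026) bounds the extrapolation of such sums, and both he and Erdélyi obtain examples by letting frequencies collide.

We need a discrete inequality with the best constant, and we prove it as Lemma 3 to keep the paper self-contained. Szegő's recursion and the coefficients $\pm k/n$ in Section 3.3 are classical (Simon 2005). What we claim as new are the theorems on LSTD(λ).

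## 2 Settings

A Markov reward process (MRP) generates states $s_t$, features $\boldsymbol\phi_t=\boldsymbol\phi(s_t)\in\mathbb R^k$, and rewards $r_{t+1}=R(s_t)+\varepsilon_{t+1}$. The noise is i.i.d. and independent of the states, with mean zero and variance $\sigma^2>0$. The value function for the discount factor $0<\gamma<1$ is $V$. For $0\le\lambda\le1$, we write

$$\beta=\lambda\gamma,\qquad x=\frac{\gamma}{1-\gamma},\qquad y=\frac{\gamma}{1+\gamma},\qquad \mathbf z_t=\sum_{j=0}^t\beta^{t-j}\boldsymbol\phi_j .$$

At step $T>k$, both methods solve $\mathbf A\boldsymbol\theta=\sum_{t<T}\mathbf z_tr_{t+1}$, where $\mathbf A$ is respectively

$$\mathbf A^{\rm Boy}=\sum_{t<T}\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top,\qquad \mathbf A^{\rm Unc}=\mathbf A^{\rm Boy}+\gamma\,\mathbf z_{T-1}\boldsymbol\phi_T^\top .\tag{2}$$

As in (1), there is no regularization. The prediction at the current state is $\hat V=\boldsymbol\phi_T^\top\boldsymbol\theta$.

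We call the features *unimodular* if $\boldsymbol\phi_t=\mathbf Q^t\boldsymbol\phi_0$ for a fixed $\boldsymbol\phi_0$ and a real matrix $\mathbf Q$ whose eigenvalues all have modulus one, and $\boldsymbol\phi_0,\dots,\boldsymbol\phi_{k-1}$ are linearly independent. With such features we also assume $R(s)=\boldsymbol\mu^\top\boldsymbol\phi(s)$ for an unknown $\boldsymbol\mu$. Two examples are

$$\text{polynomial: }\boldsymbol\phi_t=(1,t,\dots,t^{k-1})^\top,\qquad\text{alternating: }\boldsymbol\phi_t=(-1)^t(1,t,\dots,t^{k-1})^\top .$$

Section 3.6 places both in finite ergodic MRPs. An invertible linear change of features does not change the predictions.

## 3 Variance of LSTD(λ)

The comparison of the two methods reduces to a single number.

**Lemma 1.** *For any features for which both matrices in (2) are invertible, $\hat V^{\rm Boy}=\Delta_T\hat V^{\rm Unc}$, where*

$$\Delta_T=1+\gamma\boldsymbol\phi_T^\top(\mathbf A^{\rm Boy})^{-1}\mathbf z_{T-1}=\det\mathbf A^{\rm Unc}/\det\mathbf A^{\rm Boy}.$$

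*Hence $\Delta_T^2$ is the ratio of the variances given the states. For unimodular features, both matrices are invertible, $\boldsymbol\theta^{\rm Boy}$ is unbiased, and $\mathbb E\hat V^{\rm Unc}=V(s_T)/\Delta_T$.*

*Proof.* The first claim follows by multiplying $\mathbf A^{\rm Boy}\boldsymbol\theta^{\rm Boy}=\mathbf A^{\rm Unc}\boldsymbol\theta^{\rm Unc}$ by $\boldsymbol\phi_T^\top(\mathbf A^{\rm Boy})^{-1}$, and from the determinant formula for a rank-one update.

For unimodular features, we prove invertibility in a form that we will need later. Keep $\beta$ fixed, and replace $\gamma$ in (2) with a complex $w$, $|w|<1$. Let $\mathbf F$ have rows $\boldsymbol\phi_0^\top,\dots,\boldsymbol\phi_{T-1}^\top$, and let $\mathbf S$ be the $T\times T$ upper shift. Then

$$\mathbf A^{\rm Unc}(w)=\mathbf F^\top(\mathbf I-\beta\mathbf S)^{-1}(\mathbf I-w\mathbf S)\mathbf F,\qquad \mathbf A^{\rm Boy}(w)=\mathbf C(\mathbf I-w\mathbf Q^\top),\tag{3}$$

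where $\mathbf C=\sum_{t<T}\mathbf z_t\boldsymbol\phi_t^\top=\mathbf A^{\rm Unc}(0)$.

By Parseval's identity, the quadratic form of $(\mathbf I-\beta\mathbf S)^{-1}(\mathbf I-w\mathbf S)$ at a complex unit vector is a weighted average of $(1-w\omega)/(1-\beta\omega)$ over $|\omega|=1$. This map sends the closed unit disc onto a disc, or a point, that omits zero. Since $\mathbf F$ has full column rank, $\mathbf A^{\rm Unc}(w)$ is invertible. So are $\mathbf C$ and $\mathbf A^{\rm Boy}(w)$.

Finally, $\mathbb E\boldsymbol\theta^{\rm Boy}=(\mathbf A^{\rm Boy})^{-1}\mathbf C\boldsymbol\mu=(\mathbf I-\gamma\mathbf Q^\top)^{-1}\boldsymbol\mu$, which is the weight vector of $V$. □

For unimodular features, let $\Delta(w)=\det\mathbf A^{\rm Unc}(w)/\det\mathbf A^{\rm Boy}(w)$. This rational function has no zeros or poles in $|w|<1$, and it satisfies $\Delta(0)=1$ and $\Delta(\gamma)=\Delta_T$. We will bound it from below on the unit circle and then apply Harnack's inequality.

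### 3.1 Filters that annihilate the features

Let $q(w)=\prod_{j=1}^k(1-\bar\zeta_jw)$ with $|\zeta_j|=1$. Let $\mathcal F$ be the span of the sequences $t^i\zeta^t$ on $\mathbb Z$, where $\zeta$ is a zero of $q$ and $i$ is less than its multiplicity.

We write $g[t]$ for the coefficients of a polynomial $g$, and we set $\langle g,g'\rangle=\sum_tg[t]\overline{g'[t]}$. We have $\sum_tg[t]f(t)=0$ for all $f\in\mathcal F$ exactly when $q$ divides $g$. For a rational function $g$, let $g^\#(w)=\overline{g(1/\bar w)}$.

For $n\ge k$, there is a unique sequence $\psi$, depending on $n$, such that $\bar\psi\in\mathcal F$ and $f(0)=\sum_{t=1}^n\psi_tf(t)$ for all $f\in\mathcal F$. Define

$$\Psi_n=1-\sum_{t=1}^n\psi_tw^t,\qquad\Psi_n^*=w^n\Psi_n^\#,\qquad\rho_n=\|\Psi_n\|^2,\qquad\alpha_n=\Psi_n[n].$$

We omit the subscript $n$ when it is clear. Taking $f=\bar\psi$ and using the Cauchy–Schwarz inequality gives

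$$\rho-1=\psi_0=\max_{0\ne f\in\mathcal F}\frac{|f(0)|^2}{\sum_{t=1}^n|f(t)|^2}.\tag{4}$$

Both $\Psi$ and $\Psi^*$ are divisible by $q$. Also, $\Psi$ is orthogonal to the space $\mathcal Z_n$ of multiples of $wq$ of degree at most $n$. It therefore has the least norm among multiples of $q$ with degree at most $n$ and constant term one. In particular, $\Psi_k=q$.

We also define

$$u(w)=1+\frac1\rho\sum_{j\ge1}\overline{\psi_{-j}}\,w^j,\qquad v(w)=\frac1\rho\sum_{j\ge1}\psi_{n+j}\,w^j .$$

These are rational functions that are bounded at infinity, and $qu$ and $qv$ are polynomials. The geometric series and its derivatives give $\sum_{t\ge1}\psi_tw^t=-\sum_{t\le0}\psi_tw^t$ as rational functions. Hence

$$\Psi=\rho\,(u^\#+w^nv),\qquad u^\#(0)=1/\rho .\tag{5}$$

**Lemma 2.** *We have $uu^\#-vv^\#=1/\rho$. Moreover, $\alpha_{n+1}=-\psi_{n+1}/\rho_n$ and*

$$\Psi_{n+1}=\Psi_n+\alpha_{n+1}w\Psi_n^*,\qquad\rho_{n+1}=\rho_n(1-|\alpha_{n+1}|^2).\tag{6}$$

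*Proof.* By (5), $\rho(uu^\#-vv^\#)=u\Psi-w^nv\Psi^\#$. The right side is regular at the zeros of $q$. The left side is regular everywhere else, including infinity. It is thus constant, and its value at zero is one.

The map $g\mapsto w^{n+1}g^\#$ preserves $\mathcal Z_n$ and orthogonality, so $w\Psi^*\perp\mathcal Z_n$. Since $w\Psi^*$ is monic of degree $n+1$ and annihilates $\bar\psi$, we have $\langle\Psi,w\Psi^*\rangle=\psi_{n+1}$. The space $\mathcal Z_{n+1}$ is spanned by $\mathcal Z_n$ and $w\Psi^*$. Subtracting from $\Psi$ its projection onto $w\Psi^*$ gives (6). □

Because $\rho_{n+1}\ge1$, we have $|\alpha_{n+1}|<1$. Next, consider

$$U=w^{-n}\big(u^\#\Psi'-(u^\#)'\Psi\big)=\rho\,w^{-n}\big(u^\#(w^nv)'-(u^\#)'w^nv\big).\tag{7}$$

Expanding the second form at zero and the first at infinity gives

$$U(0)=-(n+1)\alpha_{n+1},\qquad\lim_{w\to\infty}wU(w)=n\alpha_n.\tag{8}$$

At a zero $\zeta$ of $q$ of multiplicity $m$, the first form shows that $U$ has at most a simple pole, with residue $2m\zeta^{-n}(u^\#\Psi)(\zeta)$. It has no other poles.

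**Lemma 3.** *For $n\ge k$,*

$$\rho_n\le\prod_{i=1}^k\frac{n+i}{n-k+i}\le\exp\Big(\frac{k^2}{n+1-k}\Big).$$

*Proof.* As the minimum of a nondegenerate least-squares problem for $\Psi/q$, the value $\rho_n$ is smooth in $(\zeta_1,\dots,\zeta_k)$. Let $\bar\rho_n$ be its maximum over the torus, and consider a maximizer. Fix a zero $\zeta$ of multiplicity $m$, and define the polynomial $g=w\Psi/(\zeta-w)$.

Rotate all $m$ copies of $\zeta$ together. When differentiating the minimum, we may hold the optimal $\Psi/q$ fixed. The derivative with respect to the angle is then $2\,\mathrm{Re}\langle img,\Psi\rangle$. It vanishes, so $\langle g,\Psi\rangle$ is real. Since $\mathrm{Re}\frac{w}{\zeta-w}=-\frac12$ on the unit circle, we get $\langle g,\Psi\rangle=-\rho/2$.

By (5), the Taylor series of $\rho u^\#$ agrees with $\Psi$ through degree $n$. Since $u\Psi$ is a polynomial,

$$\langle g,\Psi\rangle=\frac{\rho}{2\pi i}\oint_{|w|=2}\frac{u\Psi}{\zeta-w}\,dw=-\rho\,(u\Psi)(\zeta).$$

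Thus $(u\Psi)(\zeta)=\frac12$. Because $|u|=|u^\#|$ on the circle, the residue of $U$ at $\zeta$ has modulus $m$. As $U(\infty)=0$, partial fractions give $|U(0)|\le k$. Equations (6) and (8) now yield

$$\bar\rho_{n+1}\ge\bar\rho_n\big(1-k^2/(n+1)^2\big).$$

No nonzero $f\in\mathcal F$ is square summable on $t\ge1$, so (4) implies $\rho_n\downarrow1$ pointwise. By Dini's theorem, $\bar\rho_n\to1$. Hence $\bar\rho_n\le\prod_{j>n}(1-k^2/j^2)^{-1}$, which telescopes to the stated product. Each of its $k$ factors is at most $1+k/(n+1-k)$. □

To handle $\lambda>0$, we also need to bound the individual coefficients.

**Lemma 4.** *For $n>k$, we have $|\alpha_n|\le k^2/(n-k)$ and $|\alpha_n|^2\le2k/n$.*

*Proof.* Let $\psi$ be the sequence for $n-1$. Applying (4) to $t\mapsto\psi_{n-t}$, which lies in $\mathcal F$, gives $|\psi_n|\le\rho_{n-1}-1$. Hence $|\alpha_n|\le1-1/\rho_{n-1}\le\log\rho_{n-1}$, and Lemma 3 gives the first bound.

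Now write $\Psi=\Psi_n=qg$. Since $wq\frac{dg}{dw}\in\mathcal Z_n$ and $\mathrm{Re}(wq'/q)=k/2$ on the circle,

$$\sum_tt\,|\Psi[t]|^2=\mathrm{Re}\langle w\Psi',\Psi\rangle=k\rho/2 .$$

Also, $\Psi^*-\bar\alpha_n\Psi\in\mathcal Z_n$, so $\langle\Psi^*,\Psi\rangle=\bar\alpha_n\rho$. By symmetry and the Cauchy–Schwarz inequality,

$$\rho|\alpha_n|\le\sum_t|\Psi[t]\Psi[n-t]|=2\sum_t\frac tn|\Psi[t]\Psi[n-t]|\le\rho\sqrt{2k/n}.\qquad\square$$

### 3.2 Deriving the variance ratio

For unimodular features, take $q(w)=\det(\mathbf I-w\mathbf Q)$. Then $\mathcal F$ is spanned by the coordinates of $t\mapsto\boldsymbol\phi_{T-t}=\mathbf Q^{-t}\boldsymbol\phi_T$, and $\psi$ is real.

The parameter $\lambda$ enters through $\tau_n=\Psi_n^*(\beta)/\Psi_n(\beta)$. By (6) and induction, $\Psi_n(\beta)\ne0$ and

$$\tau_k=\pm1,\qquad\tau_n=\frac{\beta\tau_{n-1}+\alpha_n}{1+\alpha_n\beta\tau_{n-1}}\in(-1,1)\quad\text{for }n>k.\tag{9}$$

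**Lemma 5.** *With $n=T$ and $\tau=\tau_T$, we have $\Delta(w)=u(w)-\tau v(w)$.*

*Proof.* The sequence $h(t)=(\psi_{t-1}-\tau\psi_{T+1-t})/\rho$ lies in $\mathcal F$, so $h(t)=\boldsymbol\eta^\top\boldsymbol\phi_{T-t}$ for some $\boldsymbol\eta$. We first show that $\mathbf C\boldsymbol\eta=\mathbf z_{T-1}$.

Let $g=(\Psi-\tau\Psi^*)/\rho$. By (4), $g[j]=\mathbf 1\{j=0\}-h(j+1)$ for $0\le j<T$. Let $Y$ be the power series $g/(1-\beta w)$. Expanding the traces gives

$$\mathbf z_{T-1}-\mathbf C\boldsymbol\eta=\sum_{j=0}^{T-1}g[j]\,\mathbf z_{T-1-j}=\sum_{i=0}^{T-1}Y[i]\,\boldsymbol\phi_{T-1-i}.$$

The definition of $\tau$ gives $Y[T]=(\Psi^*(\beta)-\tau\Psi(\beta))/\rho=0$. All later coefficients vanish as well. Hence $Y$ is a polynomial of degree less than $T$ that is divisible by $q$, and the last sum is zero.

By (3) and the determinant formula,

$$\Delta(w)=1+w\,\boldsymbol\phi_T^\top(\mathbf I-w\mathbf Q^\top)^{-1}\boldsymbol\eta=1+\sum_{m\ge0}h(-m)\,w^{m+1},\tag{10}$$

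which equals $u-\tau v$. □

### 3.3 Polynomial and alternating features

**Theorem 1.** *Let $T>k$, $0\le\lambda\le1$, and $B\sim\mathrm{Beta}(k,T+1-k)$. For polynomial and for alternating features,*

$$\Delta_T=\mathbb E\big[(1+XB)^{k-1}\big(1+(1+\tilde\tau)XB\big)\big].\tag{11}$$

*For polynomial features, $X=x$ and $\tilde\tau=(-1)^k\tau_T>0$. For alternating features, $X=-y$ and $\tilde\tau=(-1)^{k+T}\tau_T$. Consequently,*

$$\text{polynomial: }\Delta_T\ge\Big(1+\frac{kx}{T+1}\Big)^{k},\qquad\text{alternating: }0<\Delta_T\le\Big(1+\frac{(k+\tilde\tau)y}{T+1}\Big)^{-k}<1.\tag{12}$$

*Proof.* For polynomial features, $q=(1-w)^k$, so $U=c/(w-1)$ for a constant $c$. By (8), $c=n\alpha_n=(n+1)\alpha_{n+1}$. Since $\alpha_k=(-1)^k$, we have $c=(-1)^kk$ for every $n$. Also $\tau_k=(-1)^k$, and (9) then gives $(-1)^k\tau_n>0$.

Consider

$$d=(u^\#)'u-(w^nv)'w^{-n}v^\#=\rho^{-1}\big((u^\#)'\Psi^\#-\Psi'w^{-n}v^\#\big).$$

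The first form is regular away from $w=1$ and is $O(w^{-2})$ at infinity. The second has at most a simple pole at $w=1$. Thus $d=0$.

Multiply (7) by $u$, and separately by $v^\#$. Using $d=0$ and Lemma 2, we obtain

$$(w^nv)'=w^nUu,\qquad(u^\#)'=Uv^\#.$$

The functions $u$ and $v$ are polynomials in $X=w/(1-w)$. In this variable, the two equations read

$$X(1+X)\frac{dv}{dX}+nv=-cXu,\qquad X\frac{du}{dX}=-cv.$$

For $u=\sum_ju_jX^j$, they give $j(j+n)u_j=(k^2-(j-1)^2)u_{j-1}$, with $u_0=1$. At $n=T$, therefore,

$$u_j=\binom kj\prod_{i=0}^{j-1}\frac{k+i}{T+1+i}=\binom kj\,\mathbb EB^j .$$

Hence $u=\mathbb E(1+XB)^k$ and $v=-(-1)^k\,\mathbb E[XB(1+XB)^{k-1}]$. Lemma 5 gives (11). Dropping $\tilde\tau$ and applying Jensen's inequality gives the first bound in (12).

For alternating features, $\psi_t$ becomes $(-1)^t\psi_t$. So $u(w)$ becomes $u(-w)$ and $v(w)$ becomes $(-1)^Tv(-w)$, which proves (11). All factors in (11) are positive, because $y<\frac12$ and $|\tilde\tau|<1$. Thus $0<\Delta_T\le\mathbb Ee^{-aB}$, where $a=(k+\tilde\tau)y>0$.

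Let $G\sim\mathrm{Gamma}(T+1)$ be independent of $B$, so that $BG\sim\mathrm{Gamma}(k)$. Jensen's inequality gives

$$\mathbb Ee^{-aB}\le\mathbb Ee^{-aBG/(T+1)}=\big(1+a/(T+1)\big)^{-k}.\qquad\square$$

With alternating features, Boyan's prediction is unbiased and has strictly smaller variance than the uncorrected one, for every $\lambda$ and every $T>k$. The hypothesis thus fails already on a cycle of two states with the feature $\pm1$.

### 3.4 How large can the ratio be?

We now show that no unimodular features improve on the exponents of these two examples.

**Theorem 2.** *For all unimodular features, $T>k$, $0<\gamma<1$, and $0\le\lambda\le1$,*

$$\Delta_T^2\le4\exp\Big(\frac{2xk^2}{T+1-k}\Big).\tag{13}$$

*Fix $\gamma$, and let $T\to\infty$ with $k=o(T)$. Then, uniformly in $\lambda$,*

$$\sup\log\Delta_T^2=(2x+o(1))\frac{k^2}T,\qquad\inf\log\Delta_T^2=-(2y+o(1))\frac{k^2}T,\tag{14}$$

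*where the supremum and infimum are over unimodular features of dimension $k$. Equation (14) remains true if they are restricted to Fourier features of finite cycles.*

*Proof.* We use the following fact twice. Let $f$ be rational, with no zeros or poles in $|w|<1$. Suppose that $f(0)=1$ and $|f|^2\ge e^{-L}$ almost everywhere on the circle. Then

$$-2yL\le\log|f(\gamma)|^2\le2xL.\tag{15}$$

Indeed, $f$ is a quotient of products of factors $1-cw$ with $|c|\le1$, so $\log|f|$ is the Poisson integral of its boundary values. Thus $L+\log|f|^2$ is nonnegative and harmonic, with value $L$ at zero. Harnack's inequality places its value at $\gamma$ between $\frac{1-\gamma}{1+\gamma}L$ and $\frac{1+\gamma}{1-\gamma}L$, which is (15).

*Proof of (13).* On the circle, Lemma 2 gives $|u|^2-|v|^2=1/\rho$. By Lemma 5, the boundary values of $u/\Delta$ then lie in the bounded disc $\{(1-\tau\xi)^{-1}:|\xi|\le1\}$. The function $u/\Delta$ has no poles inside the circle, so the maximum principle places its interior values in the same disc.

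It follows that $u$ has no zeros in $|w|<1$ and that $|\Delta|\le2|u|$ there. Applying (15) to $u$ with $L=\log\rho$, and then Lemma 3, gives (13).

*Proof of (14).* On the circle,

$$|\Delta|^2\ge(|u|-|\tau||v|)^2=(1-\tau^2)(|u|^2-|v|^2)+(|\tau||u|-|v|)^2\ge\frac{1-\tau^2}{\rho}.$$

So (15) applies to $\Delta$ with $L=\log\rho-\log(1-\tau^2)$.

For $a,b\in(-1,1)$, we have $|a+b|/(1+ab)\le|a|+|b|$. When $k\le T/4$, iterating (9) therefore gives

$$|\tau|\le\gamma^{\lfloor T/2\rfloor}+\frac1{1-\gamma}\max_{T/2<n\le T}|\alpha_n|.$$

In this range, Lemma 4 and a weighted geometric mean give

$$|\alpha_n|^2\le\min\Big\{\frac{4k}T,\frac{16k^4}{T^2}\Big\}\le\Big(\frac{4k}T\Big)^{2/3}\Big(\frac{16k^4}{T^2}\Big)^{1/3}\le\frac{7k^2}{T^{4/3}} .$$

Hence $\tau\to0$ and $\tau^2=o(k^2/T)$, uniformly in the features and in $\lambda$. By Lemma 3, $L\le(1+o(1))k^2/T$. Now (15) gives the outer bounds in (14), and (12), with $\tilde\tau\to0$, shows that they are attained asymptotically.

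Finally, take a cycle of $N$ states with the features $\cos(2\pi js/N)$ and $\sin(2\pi js/N)$ for $1\le j\le\lfloor k/2\rfloor$, and add a constant feature if $k$ is odd. As $N\to\infty$, we have $q\to(1-w)^k$. For even $N$, multiplying the features by $(-1)^s$ gives $q\to(1+w)^k$. The value $\Delta_T$ is continuous in $q$, as one sees by putting $\mathbf Q$ in companion form. Both examples are thus limits of finite cycles. □

The same calculation describes Mixed LSTD(λ), whose matrix is $\lambda\mathbf A^{\rm Unc}+(1-\lambda)\mathbf A^{\rm Boy}$. The proof of Lemma 1 gives

$$\hat V^{\rm Mix}=\frac{\Delta_T}{1-\lambda+\lambda\Delta_T}\,\hat V^{\rm Unc}.$$

For polynomial features and $\lambda>0$, the factor lies between $1$ and $1/\lambda$. The mixed prediction therefore stays within a constant factor of the uncorrected one, however large $\Delta_T$ is.

### 3.5 Bias-variance tradeoff for every estimator

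The exponential gap also appears in the error averaged over the trajectory,

$$\mathrm{MSE}=\frac1T\sum_{t<T}\mathbb E\big(\boldsymbol\phi_t^\top\boldsymbol\theta-V(s_t)\big)^2,$$

and a different correction cannot remove it.

**Theorem 3.** *Consider polynomial features with $T>k$, and let $D=\big(1+\frac{kx}{T+1}\big)^k-1$.*

*(i) For every $\lambda$, $\ \mathrm{MSE}^{\rm Unc}\le\dfrac{k\sigma^2+V(s_T)^2}{(1-\gamma)^2T}$.*

*(ii) For every $\lambda$, $\ \mathrm{MSE}^{\rm Boy}\ge\sigma^2D^2/T$.*

*(iii) Suppose that the noise is Gaussian and $\sigma D\ge1$. There is a linear reward function $R_1$ with $V(s_T)=1$ and $\max_{t\le T}|V(s_t)|\le1+1/(D\sqrt{1-\gamma^2})$ that has the following property. Any estimator of $V(s_T)$ whose absolute bias is at most $1/4$ under both $R=0$ and $R=R_1$ has variance at least $\sigma^2D^2/8$ under $R=0$.*

*Proof.* (i) We may assume $\mathbf F^\top\mathbf F=\mathbf I$. Let $\boldsymbol\theta^\star$ be the true weights, $\boldsymbol\varepsilon$ the noise vector, and $\mathbf e$ the last standard basis vector. By (2) and the unbiasedness of $\boldsymbol\theta^{\rm Boy}$,

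$$\boldsymbol\theta^{\rm Unc}-\boldsymbol\theta^\star=(\mathbf A^{\rm Unc})^{-1}\mathbf F^\top(\mathbf I-\beta\mathbf S)^{-1}\big(\boldsymbol\varepsilon-\gamma V(s_T)\mathbf e\big).$$

On the circle, $\mathrm{Re}\frac{1-\gamma\omega}{1-\beta\omega}\ge\frac{1-\gamma}{1-\beta}$. The argument after (3) thus gives $\|(\mathbf A^{\rm Unc})^{-1}\|\le\frac{1-\beta}{1-\gamma}$. The matrix that multiplies the last parenthesis has norm at most $1/(1-\gamma)$ and rank at most $k$, which proves (i).

(ii) Let $h$ be the sequence in the proof of Lemma 5 for $\lambda=0$. In that case $\mathbf C\boldsymbol\eta=\mathbf z_{T-1}$ is a normal equation, and it says that $(h(1),\dots,h(T))$ is an orthogonal projection of $(1,0,\dots,0)$. Hence $h(1)=\sum_{t=1}^Th(t)^2\le1$. By (10) and (12),

$$J\equiv\sum_{m\ge0}\gamma^mh(-m)\ge D/\gamma .$$

Under the reward function $R(s_{T-t})=h(t)$, we have $V(s_{T-1})=h(1)+\gamma J\ge D$. For any $\lambda$, Boyan's estimate of $V(s_{T-1})$ is an unbiased linear function of the rewards, with coefficients that do not depend on $R$. By the Cauchy–Schwarz inequality, the coefficient vector has norm at least $D$. The variance of this one estimate is therefore at least $\sigma^2D^2$.

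(iii) Take $R_1(s_{T-t})=h(t)/J$. Then $V(s_T)=1$, and the vector of observed mean rewards has norm at most $1/D$. The bound on $V(s_t)$ follows from

$$V(s_t)=\gamma^{T-t}+\sum_{m=0}^{T-t-1}\gamma^mR_1(s_{t+m}).$$

The $\chi^2$-divergence between the two Gaussian laws of the rewards is at most $e^{1/(\sigma D)^2}-1\le2/(\sigma D)^2$. The two means of the estimator differ by at least $1/2$. The inequality $(\mathbb E_1\hat V-\mathbb E_0\hat V)^2\le\chi^2\,\mathrm{Var}_0\hat V$ of Chapman and Robbins (1951) completes the proof. □

Part (iii) covers nonlinear estimators, and all three LSTD(λ)s with any regularization.

### 3.6 Random transitions

For any given $T$, our examples also occur in a finite ergodic MRP. Take the states $0,\dots,T$, start at $0$, and move from $t$ to $t+1$ while $t<T$. From $T$, move to $0$ or stay, with equal probabilities. Keep the features and values of these states, and set

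$$R(T)=V(T)-\gamma\big(V(0)+V(T)\big)/2 .$$

The data up to step $T$ are unchanged, so Theorems 1 and 3 hold for this MRP at that step.

The same chain shows why Theorem 2 needs an assumption on the features. Let $k=1$ and $\phi_0=\dots=\phi_{T-1}=1$. Then $A^{\rm Unc}>0$ does not depend on $\phi_T$, whereas $A^{\rm Boy}=A^{\rm Unc}-\gamma z_{T-1}\phi_T$. As $\phi_T$ varies, $\Delta_T^2$ takes every positive value.

A bound for general features is possible if the MRP is fixed before $T$ grows.

**Theorem 4.** *Consider a finite ergodic MRP with $k$ linearly independent features and any $\lambda$. Almost surely, $\Delta_T$ is defined and nonzero for all $T$ from some $T_0$ on, and*

$$\lim_{N\to\infty}\frac1N\sum_{T=T_0}^NT\log\Delta_T^2\in[-2yk,\ 2xk].$$

*Neither end of the interval can be improved, for any $k$, $\gamma$, and $\lambda$.*

*Proof.* Let $\mathbf P$ be the transition matrix, $\boldsymbol\pi$ its stationary distribution, and $\boldsymbol\Phi$ the matrix with rows $\boldsymbol\phi(s)^\top$. Define

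$$\bar{\mathbf A}=\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi)(\mathbf I-\gamma\mathbf P)(\mathbf I-\beta\mathbf P)^{-1}\boldsymbol\Phi,\qquad\mathbf M=\gamma\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi)\mathbf P(\mathbf I-\beta\mathbf P)^{-1}\boldsymbol\Phi .$$

For $0\neq\mathbf a\in\mathbb C^k$, let $g=(\mathbf I-\beta\mathbf P)^{-1}\boldsymbol\Phi\mathbf a$, and scale $\mathbf a$ so that $\|g\|=1$ in $L^2(\boldsymbol\pi)$. Put $c=\langle\mathbf Pg,g\rangle$ and $p=\|\mathbf Pg\|^2\in[|c|^2,1]$. Then

$$\mathbf a^*\mathbf M\mathbf a=\gamma(c-\beta p),\qquad\mathbf a^*\bar{\mathbf A}\mathbf a=1-\beta\bar c-\gamma(c-\beta p).$$

The inequality $|c-\beta p|\le|1-\beta\bar c|$ holds at $p=|c|^2$ and at $p=1$, and hence between them by convexity. Thus $\bar{\mathbf A}$ is invertible, and every eigenvalue of $\bar{\mathbf A}^{-1}\mathbf M$ has the form $\gamma\xi/(1-\gamma\xi)$ with $|\xi|\le1$. The real part of such a number lies in $[-y,x]$.

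By the ergodic theorem, $\mathbf A^{\rm Boy}/T\to\bar{\mathbf A}$, and the time average of $\gamma\mathbf z_{T-1}\boldsymbol\phi_T^\top$ tends to $\mathbf M$, almost surely. The features and traces are bounded, so Lemma 1 gives

$$T\log\Delta_T^2=2\,\mathrm{tr}\big(\bar{\mathbf A}^{-1}\gamma\mathbf z_{T-1}\boldsymbol\phi_T^\top\big)+o(1).$$

The limit is therefore $2\,\mathrm{tr}(\bar{\mathbf A}^{-1}\mathbf M)\in[-2yk,2xk]$.

For sharpness, let the states, and their features, be the $2k$ signed standard basis vectors. With probability $\delta$, draw the next state uniformly. Otherwise, keep the state in one example and negate it in the other. Then $\mathbf P\boldsymbol\Phi=\xi\boldsymbol\Phi$ with $\xi=\pm(1-\delta)$, and the limit is $2k\gamma\xi/(1-\gamma\xi)$. Letting $\delta\to0$ gives the two ends of the interval. □

## 4 Numerical examples

The table evaluates (12) and (13) for $k=20$ polynomial features and $\gamma=0.99$, the discount factor in the experiments of Osogami (2020). The bounds are rounded outward and hold for every $\lambda$. No simulation is involved. For comparison, we show the stateless ratio at $\lambda=0$, which is $(1+x/T)^2$.

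| $T$ | Stateless ratio | Lower bound on $\Delta_T^2$ | Upper bound on $\Delta_T^2$ |
|---|---|---|---|
| 2,000 | 1.10 | $8\times10^{11}$ | $10^{18}$ |
| 10,000 | 1.02 | 1,300 | 11,200 |
| 20,000 | 1.01 | 43 | 211 |

Even with a thousand steps per feature, the correction multiplies the variance by more than forty. In the stateless process, it adds one percent.

## 5 Conclusion

For unimodular features, fixed $\gamma$, and $k=o(T)$, we have found the best constants in both directions for the logarithm of the variance ratio between Boyan's and Uncorrected LSTD(λ). Its scale is $k^2/T$, and either method can have exponentially smaller variance at the current state. For a fixed finite ergodic MRP, the long-run scale of the conditional comparison is only $k/T$. An expansion for large $T$ in a fixed MRP therefore misses the worst behavior under limited data.

Two questions remain open. We have shown that polynomial features are extremal asymptotically, but not that they are extremal at every finite $T$. We also have no analogue of (13) for features that evolve randomly, where some further assumption is necessary.
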